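# How Far Does Horizon-Aware Dominance Extend in Rising Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Rising Multi-Armed Bandits (RMABs), the reward of an arm grows as it is pulled. Song et al. (2026) proved that on noiseless Linear-Then-Flat (LTF) instances, a policy that knows the horizon $T$ is never worse than the horizon-agnostic R-ed-UCB and is sometimes better by $\Omega(T)$. We determine how far this result extends to other horizon-agnostic policies. It extends to every policy that meets the standard growth-dependent regret bound up to a constant factor $A$, and it fails once this factor may grow, however slowly. To show the failure, we construct STALL, a horizon-agnostic policy such that any rival that is never worse gains only $o(T)$. For a fixed number $K$ of arms, the smallest achievable gain is $\Theta(T/\log A)$, and we find the leading constant for $K=2$. General concave instances behave differently. There, the gain is $\Omega(T/\log^{(K-1)}A)$, so reducing it to $\varepsilon T$ requires a regret factor that is a tower of $K-1$ exponentials in $1/\varepsilon$.

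## 1 Introduction

RMABs describe choices among options that improve with use, such as models under training. Whether a slowly improving option deserves attention depends on the time available. Song et al. (2026) made the value of this information precise through an instance-by-instance comparison. On noiseless LTF instances, their horizon-aware CURE-UCB *uniformly dominates* R-ed-UCB (Metelli et al., 2022), and the gap between the two can be linear in $T$. Their theorem concerns one competitor. We ask whether every good horizon-agnostic policy can be beaten in this way.

Two arms show why one might expect so. Let one arm be constant and let the other rise slowly. An agnostic policy must choose a time $S$ at which to try the rising arm. If $S$ is early, a rival that knows the horizon is short skips the trial. If $S$ is late, a rival that knows $T>S$ makes the same trial at once and enjoys its outcome for $S$ more rounds. Neither rival ever loses.

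Randomization offers a way out. If $\ln S$ is uniform on an interval of length $\lambda$, the second rival gains at most $\mathbb E[S;\,S\le T]\le T/\lambda$. The difficulty is that a rival can *reinvest* a small gain. It can spend that gain on trying another arm, and so turn it into a gain of order $T$ on a different instance. We show that a suitable schedule prevents reinvestment on LTF instances, whereas concave instances allow it to be repeated once for each additional arm.

We make three contributions.

- We construct STALL, a horizon-agnostic policy whose regret bound is within an arbitrarily slowly growing factor of the standard one, and which no policy dominates with a linear gap on LTF instances (Section 4, Theorem 5.1).
- We prove that a constant factor $A$ forces a gap of order $T/\log A$, matching STALL (Theorem 5.2). For deterministic no-regret policies the gap is at least $T/8$ (Proposition 5.4).
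- We prove an iterated-logarithm lower bound on the gap for concave instances. For $K\ge3$ it separates them from LTF instances (Theorem 5.5).

## 2 Related work

Heidari et al. (2016) introduced the model and identified its offline optimum. Metelli et al. (2022) bounded regret in terms of the cumulative increment, and Fiandri et al. (2024) gave lower bounds in the same terms. Competitive ratios were studied by Patil et al. (2022), Blum and Ravichandran (2025) and Li (2026). The last of these shows that, without noise, the optimal order of the ratio does not depend on knowing $T$.

The closest work is Song et al. (2026), whose criterion and LTF class we adopt. Amichay and Mansour (2025) showed that every agnostic policy suffers linear regret under linear drift. Both papers set a constant arm against a linear one, as does our proof of Theorem 5.2. A regret lower bound does not settle our question, because it does not produce a rival that is at least as good on all instances. For example, STALL has linear worst-case regret, yet its dominance gap can be $o(T)$.

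Uniform dominance is the order behind admissibility (Wald, 1950). Related Pareto notions for bandits appear in Lattimore (2015), Hadiji (2019) and Riou et al. (2022), and the last asks whether anytime policies can be Pareto optimal in survival bandits. We borrow two standard devices. Randomizing on a logarithmic scale is familiar from online search and bidding (Kao et al., 1996; Chrobak et al., 2008). Feeding stored rewards to a simulated policy is familiar from delayed-feedback reductions (Joulani et al., 2013).

## 3 Problem Formulation

There are $K\ge2$ arms, and the $n$-th pull of arm $i$ returns exactly $\mu_i(n)\in[0,1]$. We set $\mu_i(0)=0$ and $\gamma_i(n)=\mu_i(n+1)-\mu_i(n)$.

**Definition 3.1 (Instance classes).** The concave class $\mathfrak C_K$ consists of the instances with $\gamma_i(n)\ge\gamma_i(n+1)\ge0$ for all $i$ and $n\ge0$. The LTF class $\mathfrak U_K\subset\mathfrak C_K$ consists of those with
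$$\mu_i(n)=\min\{b_i,a_in\},\qquad a_i\in(0,1),\quad b_i\in(0,1],\quad c_i:=b_i/a_i\in\mathbb N .$$

Policies may be randomized. As in the dominance theorem of Song et al., they begin by pulling each arm once. A policy is *agnostic* if it does not depend on $T$. We write $V_\mu(\pi,T)$ for the expected total reward in $T$ rounds, and $F_i=\sum_{n\le T}\mu_i(n)$.

**Proposition 3.2 (Heidari et al., 2016).** No sequence of $T$ pulls earns more than $\mathrm{OPT}_\mu:=\max_iF_i$.

**Regret.** Let $Reg_\mu(\pi,T)=\mathrm{OPT}_\mu-V_\mu(\pi,T)$. The cumulative increment is $\Upsilon_\mu(T,q)=\sum_{n=1}^T\max_i\gamma_i(n)^q$, with $0^0=0$.

**Definition 3.3 (Efficiency).** For $A\ge1$ and $q\in[0,1]$, an agnostic policy is *$(A,q)$-efficient* if
$$Reg_\mu(\pi,T)\le A\,\bigl(1+T^q\,\Upsilon_\mu(T,q)\bigr)\qquad\text{for all }T\text{ and all }\mu\in\mathfrak U_K .$$

Up to factors depending on $K$, this is the growth-dependent part of the bounds for CURE-UCB and R-ed-UCB. In particular, noiseless R-ed-UCB has regret at most $2K+KT^q\Upsilon_\mu(\lceil T/K\rceil,q)$ (Metelli et al., 2022), so it is $(2K,q)$-efficient.

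**Definition 3.4 (Dominance gap).** A policy $\pi'$ *dominates* $\pi$ on a class $\mathfrak A$ at horizon $T$ if $V_\nu(\pi',T)\ge V_\nu(\pi,T)$ for all $\nu\in\mathfrak A$. Define
$$\mathrm{Gap}_{\mathfrak A}(\pi,T)=\sup_{\pi',\ \mu\in\mathfrak A}\bigl[V_\mu(\pi',T)-V_\mu(\pi,T)\bigr],\qquad G_{\mathfrak A}(\pi)=\limsup_{T\to\infty}\frac{\mathrm{Gap}_{\mathfrak A}(\pi,T)}T,$$
where $\pi'$ ranges over the dominating policies and may depend on $T$.

In this notation, Song et al. proved that $G_{\mathfrak U_K}(\text{R-ed-UCB})>0$.

## 4 Algorithm

Our construction is called Staggered Tests At Log-uniform Lags (STALL). Its parameter is a non-decreasing function $\lambda:[1,\infty)\to[2,\infty)$ with
$$\lambda(x^2)\le\lambda(x)+1. \tag{1}$$
Constant functions qualify, and so does $2+\ln\ln(e+x)$.

To *test* an arm is to pull it until its reward repeats. After initialization, the test of arm $i$ takes $c_i$ rounds and reveals $b_i$.

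> **Algorithm 1: STALL, $\pi^\lambda$**
>
> 1. Pull each arm once. Relabel the arms so that $a_1\ge\dots\ge a_K$, breaking ties by a fixed rule.
> 2. For $i=1,\dots,K$: while the current round is smaller than the release time $r_i$, *wait* by pulling a tested arm with the highest plateau. Then test arm $i$.
> 3. After the last test, wait forever.

### 4.1 The Release Times

Put
$$m_i=1/a_i,\qquad \lambda_i=\lambda(m_i),\qquad P_i=\lambda_i^{10},\qquad Q_i=P_i^3e^{\lambda_i},\qquad B_i=\max_{j\le i}b_j .$$
Note that $c_i\le m_i$.

Set $v_1=0$. For $i=2,\dots,K$, let $u_i$ be the least $u\ge\max\{m_i,v_{i-1}\}$ such that the open interval $(u,uQ_i)$ contains none of $m_1,\dots,m_K$. Let $v_i=u_iQ_i$. With independent $U_i$ uniform on $[0,1]$, define the clock
$$S_i=u_iP_i\,e^{\lambda_iU_i}\ \in\ \bigl[\,u_iP_i,\ v_i/P_i^2\,\bigr].$$

Test 1 is called prompt and has $r_1=0$. Test $i\ge2$ takes the first of the following types that applies.

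1. *Prompt*, if $B_{i-1}<\lambda_i^{-7}$. Then $r_i=\max\{\sqrt{m_i},\,m_i/P_i\}$.
2. *Triggered by $j$*, if some delayed test $j<i$ has $b_j>B_{j-1}$ and $m_i\le u_j$. Then $r_i=0$.
3. *Delayed*, otherwise. Then $r_i=S_i$.

**Remark: Comparison between STALL and R-ed-UCB.** R-ed-UCB tries arm $i$ at a predictable time, once $t$ exceeds $B_{i-1}m_i$. STALL hides this time with a clock, and its other rules block reinvestment. The windows $(u_i,v_i)$ are disjoint, so only one clock matters at any horizon. When a delayed test finds an improvement, a rival that made it sooner has a surplus. STALL then immediately tests every arm whose scale $m_i$ lies below the window. All other arms lie above the window, and the surplus is too small to pay for trying them.

## 5 Analysis

We first determine the dominance gap on LTF instances (Section 5.1) and then turn to concave instances (Section 5.2).

### 5.1 The Dominance Gap in the LTF Setting

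**Theorem 5.1 (STALL is nearly undominated).** Let $\lambda$ be as in Section 4.

(i) For all $T$, all $q\in[0,1]$ and all $\mu\in\mathfrak U_K$,
$$Reg_\mu(\pi^\lambda,T)\le\lambda(T)^{30K}\,e^{(1-q)(K-1)\lambda(T)}\,\bigl(1+T^q\Upsilon_\mu(T,q)\bigr).$$

(ii) There is a constant $C_K$ such that the following holds for every $\alpha<1$ and all sufficiently large $T$. If a policy $\pi'$ satisfies $V_\nu(\pi',T)\ge V_\nu(\pi^\lambda,T)-T^\alpha$ for all $\nu\in\mathfrak U_K$, then for all $\mu\in\mathfrak U_K$,
$$V_\mu(\pi',T)-V_\mu(\pi^\lambda,T)\le\Bigl(\frac1{\lambda(T)}+\frac{C_K}{\lambda(T)^2}\Bigr)T .$$

Part (ii) allows the rival to lose $T^{0.99}$ on every instance, so it does not rest on exact ties. Its proof compares $\mu$ with an instance on which all remaining trials fail. That instance limits how often the rival can afford a trial, and neighboring instances dictate which arms it must try. The proof is in Appendix A.

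The exponential factor in part (i) is necessary.

**Theorem 5.2 (Efficient policies are dominated).** Fix $q\in[0,1)$. Every $(A,q)$-efficient policy $\pi$ satisfies, for every integer $r\ge2$,
$$G_{\mathfrak U_K}(\pi)\ge\frac{(1-1/r)^2}{\ln\lceil(8rA)^{1/(1-q)}\rceil+8r}>0 .$$
The rivals that witness this bound dominate $\pi$ on all of $\mathfrak C_K$.

The proof is in Appendix B. Together, the two theorems locate the limit of the result of Song et al.

**Corollary 5.3.** Fix $K\ge2$.

(i) For fixed $q\in[0,1)$ and $A\to\infty$,
$$(1-o(1))\frac{1-q}{\ln A}\ \le\inf_{\pi\ (A,q)\text{-efficient}}G_{\mathfrak U_K}(\pi)\ \le\ (1+o(1))\frac{(K-1)(1-q)}{\ln A}.$$

(ii) For every non-decreasing unbounded function $A(T)\ge1$, some agnostic policy has $G_{\mathfrak U_K}=0$ and, for all $q\in[0,1]$, regret at most $e^{62K}A(T)(1+T^q\Upsilon_\mu(T,q))$ on $\mathfrak U_K$.

*Proof.* For (i), use Theorem 5.2 with $r=\lceil\sqrt{\ln A}\rceil$, and Theorem 5.1 with the constant $\lambda$ that solves $\lambda^{30K}e^{(1-q)(K-1)\lambda}=A$.

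For (ii), choose integers $x_j\ge2$ with $x_{j+1}>x_j^2$ and $A(x_j)\ge e^{31Kj}$. The function $\lambda(x)=2+\#\{j:x_j\le x\}$ is unbounded and satisfies (1). The factor in Theorem 5.1(i) is at most $e^{31K\lambda(T)}\le e^{62K}A(T)$. ∎

On each fixed LTF instance STALL finishes its tests in bounded time, so its regret is bounded in $T$. No deterministic policy can combine this property with a small gap.

**Proposition 5.4 (Randomization is necessary).** Let $\pi$ be deterministic and agnostic, with regret $o(T)$ on each LTF instance. For infinitely many $T$, there are a policy $\pi'$ that dominates $\pi$ on $\mathfrak C_K$ and an instance $\mu\in\mathfrak U_K$ such that
$$Reg_\mu(\pi',T)\le2K,\qquad Reg_\mu(\pi,T)\ge Reg_\mu(\pi',T)+T/8 .$$

The proof is in Appendix C.

### 5.2 General Concave Lower Bound

An LTF arm reveals its time scale on the first pull, and STALL uses this to place its windows. A concave arm can change slope later. An adversary can therefore hide a second time scale inside the range of a clock, a third inside the range of the next clock, and so on.

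Let $\log^{(r)}$ denote the $r$-fold iterate of $x\mapsto\ln(e+x)$.

**Theorem 5.5 (Iterated-logarithm lower bound).** For every $K\ge2$ and $q\in[0,1)$ there is $c>0$ such that every $(A,q)$-efficient policy satisfies
$$G_{\mathfrak C_K}(\pi)\ge\frac{c}{\log^{(K-1)}A}.$$

Efficiency is assumed only on LTF instances. A gap of $\varepsilon T$ thus costs a single exponential in $1/\varepsilon$ on $\mathfrak U_K$, but at least a tower of $K-1$ exponentials on $\mathfrak C_K$. The proof is in Appendix D.

## 6 Conclusion

On LTF instances, uniform dominance with a linear gap holds against every agnostic policy that meets the standard regret bound, for some $q<1$, up to a constant. It can fail under any unbounded relaxation of that bound. Concave instances make dominance far more expensive to avoid.

Our results have several limits. They concern noiseless rewards, and the lower bounds hold at infinitely many horizons rather than at all large ones. STALL has very large constants and is meant as a counterexample, not as a practical method. We leave open the factor $K-1$ in Corollary 5.3(i) and a matching upper bound for Theorem 5.5.

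## Appendix

- **Appendix A:** Proof of Theorem 5.1
- **Appendix B:** Proof of Theorem 5.2
- **Appendix C:** Proof of Proposition 5.4
- **Appendix D:** Proof of Theorem 5.5
- **Appendix E:** Proof of Lemmas

Whenever we compare runs on two instances, we use the same random seed.

## A Proof of Theorem 5.1

Write $\pi=\pi^\lambda$, abbreviate $\lambda=\lambda(T)$, and omit $T$ from $V$. We use three properties of the schedule.

**(S1)** The type of test $i$ depends only on the slopes and on $b_1,\dots,b_{i-1}$. The prompt tests form an initial segment, because $B_i$ and $\lambda_i$ are non-decreasing in $i$.

**(S2)** For a non-prompt test $i$, call the last delayed index $j\le i$ its *leader*. If $j'$ triggers $i$, then it triggers every index in $(j',i]$, so $j'=j$. Hence $m_i\le u_j$. All tests before $j$ have release times at most $u_j$, and all tests up to $i$ have release times at most $v_j/P_j^2$.

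**(S3)** Test $i$ starts by round $K+1+\max_{l\le i}r_l+\sum_{l<i}c_l$.

### A.1 Regret

Let $\Phi=1+T^q\Upsilon_\mu(T,q)$ and $n_i=\min\{c_i-1,T\}$, so that $n_i(a_iT)^q\le\Phi-1$. Let $*$ be an optimal arm and let $X_t$ be the reward in round $t$. On every run, the regret is at most $\sum_t(\mu_*(T)-X_t)_+$.

*Initialization and tests.* Initialization contributes at most $K$. Test 1 contributes at most $(n_1+1)\min\{1,a_1T\}\le\Phi$. If test $i\ge2$ starts by round $T$, then $m_i\le\min\{T^2,P_iT\}$, by its release time if it is prompt and by (S2) otherwise. It therefore contributes at most $n_i+1\le P_i\Phi\le(\lambda+1)^{10}\Phi$.

*Waiting.* Waiting rounds after test $*$ contribute nothing. There are at most $\min\{T,v_*\}$ waiting rounds before it. Each earns at least $a_1\ge a_*$, and so contributes at most $n_*a_*$. If $m_*>T$, their total is at most $n_*a_*T\le\Phi$. If $m_*\le T$, Lemma E.1 bounds it by
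$$T^qv_*^{1-q}n_*a_*\le Q_*^{(1-q)(K-1)}\,n_*(a_*T)^q\le\lambda^{30(K-1)}e^{(1-q)(K-1)\lambda}\,\Phi .$$
Adding the contributions and using $\lambda\ge2$ proves (i).

### A.2 Dominance gap

In this section $O(\cdot)$ hides constants that depend only on $K$, and $T$ is large in terms of $K$, $\alpha$ and the function $\lambda(\cdot)$. We may assume that $\lambda$ exceeds any given constant depending on $K$, since otherwise (ii) is trivial for large $C_K$.

Call arm $i$ *small* if $m_i<\sqrt T$, *large* if $m_i>T^2$, and *medium* otherwise. By (1), $\lambda(\cdot)$ grows at most doubly logarithmically. So for an arm that is not large, $Q_i$ is at most a fixed power of $\ln T$. This gives the following facts.

- A medium arm has $|\lambda_i-\lambda|\le1$.
- A small arm has $v_i\le T^{2/3}$, by Lemma E.1.
- A prompt test of an arm that is not large has $r_i\le\sqrt T+O(m_i\lambda^{-10})$.
- No large arm $i\ge2$ is tested by round $T$.

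If a non-prompt test $i$ with leader $j$ starts by round $T$, then $c_i\le u_j\le T/P_j$. Considering small and medium $j$ separately, we obtain:
$$\text{the non-prompt tests that start by round }T\text{ have total length }O(T\lambda^{-10}). \tag{2}$$

Fix $\mu\in\mathfrak U_K$. Let $k$ be the first delayed index with $v_k/P_k>T$, and let $k=K+1$ if there is none.

**Claim 1.** For every $i<k$, we have $V_\mu(\pi)\ge F_i-O(T\lambda^{-7})$.

*Proof.* If $i$ is large, then $F_i\le1$. If some medium $j>i$ is prompt, then $F_i\le b_iT<\lambda_j^{-7}T$. The claim is trivial in both cases. Otherwise, every prompt test after $i$ that starts by round $T$ belongs to a small arm. Together with (2), this shows that the tests after $i$ occupy $O(T\lambda^{-10})$ rounds.

Let $d$ be the number of rounds before test $i$. After these rounds and outside later tests, $\pi$ earns at least $\mu_i(2),\mu_i(3),\dots$ in turn. Its total reward is thus at least
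$$F_i-\bigl(d+O(T\lambda^{-10})\bigr)\min\{1,T/m_i\}.$$

If $i$ is prompt, then $c_l=b_lm_l\le\lambda_i^{-7}m_i$ for all $l<i$. By (S3), $d=O(\sqrt T+m_i\lambda^{-7})$, which suffices.

If $i$ has leader $j$, then $v_j/P_j\le T$ because $j<k$. By (S2) and (S3),
$$d+m_i=O(v_j/P_j^2)=O(T\lambda^{-10}), \tag{3}$$
which also suffices. ∎

No policy can gain more than the regret of $\pi$, so we are done if $k=K+1$. Assume $k\le K$. Let
$$b=B_{k-1}\ge\lambda_k^{-7},\qquad F=\max_{i<k}F_i,\qquad p=\mathbb P(S_k\le T),$$
and let $j_0$ be the first index with $b_{j_0}=b$. For $i\ge k$ and $n\le T$, the inequality $a_i\le a_{j_0}$ gives $\mu_i(n)\le\mu_{j_0}(n)+(\mu_i(T)-b)_+$. Hence
$$\mathrm{OPT}_\mu\le F+\Delta_\mu T,\qquad\text{where }\Delta_\mu:=\bigl(\max_i\mu_i(T)-b\bigr)_+ . \tag{4}$$

If $\min\{1,a_kT\}\le b+\lambda^{-2}$, then (4) and Claim 1 bound the regret by $O(T\lambda^{-2})$, and we are done. So assume
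$$\min\{1,a_kT\}>b+\lambda^{-2}. \tag{5}$$
Then $m_k<\lambda^2T$. Also $m_k>T/Q_k^{K-1}$ by Lemma E.1. Thus $k$ is medium. Put
$$\Gamma=b^2m_k/2 .$$
Both $\Gamma\lambda^{-3}$ and $T\lambda^{-7}$ are at least $T$ divided by a power of $\ln T$. They therefore absorb terms of order $T^{2/3}$ or $T^\alpha$, including the slack allowed to $\pi'$.

**Claim 2.** Let $\rho\in\mathfrak U_K$ have the same slopes and the same first $k-1$ arms as $\mu$, and let its $k$-th plateau exceed $b$. Then
$$V_\rho(\pi)\ge F+(p-1/\lambda_k)\,\Delta_\rho T-O(T\lambda^{-7}).$$

*Proof.* By (S1), $\rho$ has the same $k$, $b$, $F$ and $p$ as $\mu$. If $p=0$, apply Claim 1.

Otherwise $u_kP_k\le T<v_k/P_k$. An arm with $m_i>u_k$ has $m_i\ge v_k$, so $\rho_i(T)<1/P_k\le b$. Every arm $i>k$ with $m_i\le u_k$ is triggered by $k$. The tests before $k$ end by round $O(u_k)=O(T\lambda^{-10})$. By (2), outside $O(T\lambda^{-10})$ rounds, $\pi$ therefore earns at least $b$ before $S_k$ and at least $b+\Delta_\rho$ afterwards.

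Finally, $bT\ge F$. Since $S_k$ has density at most $1/(\lambda_ks)$ at $s$,
$$\mathbb E(T-S_k)_+=pT-\mathbb E[S_k;\,S_k\le T]\ge(p-1/\lambda_k)T .\qquad∎$$

**The companion instances.** Call an arm *truncated* if $b_i>b$, which forces $i\ge k$. Obtain $\nu$ from $\mu$ by lowering the plateau of each truncated arm to $a_i\lfloor bm_i\rfloor$. Since $b\ge a_1\ge a_i$, we have $\nu\in\mathfrak U_K$. All rewards of $\nu$ are at most $b$, and $\mathrm{OPT}_\nu=F$.

Let $c_i'$ be the saturation times in $\nu$, and let $L_i=\sum_{n=1}^{c_i'}(b-\nu_i(n))$. Comparison with $\int_0^{bm_i}(b-x/m_i)\,dx$ gives
$$L_i\le b^2m_i/2\le\Gamma\quad\text{for }i\le k,\qquad L_i\ge\Gamma-1\quad\text{for truncated }i. \tag{6}$$

Let $p_i'$ be the probability that $\pi'$, run on $\nu$, pulls arm $i$ more than $c_i'$ times. For medium $i\le k$, obtain $\nu^i$ from $\nu$ by raising the plateau of arm $i$ to $a_i\lfloor m_i\rfloor$. This plateau exceeds $1-\lambda^{-2}/4$, and hence exceeds $b$ by (5). Runs on $\nu$ and $\nu^i$ coincide unless arm $i$ is pulled more than $c_i'$ times.

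**Claim 3.** $\ bT-V_\nu(\pi)\le\sum_{i<k}L_i+pL_k+O(\Gamma\lambda^{-3})$.

*Proof.* On $\nu$, test $k$ finds no improvement. No earlier index triggers $k+1$, since it would also trigger $k$. So test $k+1$, if it exists, is delayed beyond $v_k>T$.

Measure losses relative to $b$ per round. Initialization and tests lose at most $\sum_{i<k}L_i+pL_k+2K$ in expectation. Waiting after test $j_0$ loses nothing.

There are $O(T^{2/3}+m_k\lambda^{-10})$ waiting rounds before test $j_0$. If $j_0$ is prompt, this follows from the bound on prompt release times. Otherwise let $j$ be its leader. Either $j=j_0$ or $j$ triggers $j_0$, so $b_j>B_{j-1}$. As $j$ does not trigger $k$, we have $m_k>u_j$, and therefore $m_k\ge v_j$. By (S2), the number of waiting rounds is at most $v_j/P_j^2$, which has the stated order.

Each of these rounds loses at most $b$, and $bm_k\lambda^{-10}=2\Gamma\lambda^{-10}/b=O(\Gamma\lambda^{-3})$. ∎

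**Claim 4.** For every $i<k$, we have $(1-p_i')L_i=O(\Gamma\lambda^{-3})$.

*Proof.* If $i$ is small, then $L_i\le\sqrt T$. Otherwise $i$ is medium. Let
$$H=\sum_{n\le T}\nu^i_i(n),\qquad H_0=\sum_{n\le T}\min\{b,a_in\}.$$
Each term of $H$ is at least the corresponding term of $H_0$. For $n\ge(1-\lambda^{-2}/2)T$, inequality (5) gives $\min\{1,a_in\}\ge b+\lambda^{-2}/2$, so $\nu_i^i(n)\ge b+\lambda^{-2}/4$. Hence $H-H_0\ge T\lambda^{-4}/8$.

Next, $F\le H_0+O(T\lambda^{-7})$. Indeed, an arm $j$ with $i\le j<k$ has $F_j\le H_0$. An arm $j<i$ has $F_j\le\lambda_i^{-7}T$ if $i$ is prompt. If $i$ is not prompt, then $F_j\le bT\le H_0+m_i$, and (3) applies. For large $\lambda$ we conclude that $H-F\ge T\lambda^{-4}/16$.

In particular $\mathrm{OPT}_{\nu^i}=H$. With probability $1-p_i'$, the run of $\pi'$ on $\nu^i$ is also its run on $\nu$ and earns at most $F$. So
$$V_{\nu^i}(\pi')\le H-(1-p_i')(H-F).$$
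By (S1), Claim 1 applies to arm $i$ of $\nu^i$, and gives $V_{\nu^i}(\pi)\ge H-O(T\lambda^{-7})$. The hypothesis on $\pi'$ now yields $1-p_i'=O(\lambda^{-3})$. Finish with (6). ∎

**Completing the proof.** Let $f$ be the probability that $\pi'$, run on $\nu$, pulls some truncated arm $i$ more than $c_i'$ times. Outside this event, its runs on $\mu$ and $\nu$ coincide. By (4),
$$V_\mu(\pi')\le F+f\Delta_\mu T. \tag{7}$$
By the hypothesis on $\nu$ and Claims 3 and 4, the expected loss of $\pi'$ on the arms $i\ge k$ of $\nu$, relative to $b$ per pull, is at most
$$pL_k+O(\Gamma\lambda^{-3}). \tag{8}$$

*Case 1: $b_k>b$.* By (6), this loss is at least $f(\Gamma-1)$. So (8) gives $f\le p+O(\lambda^{-3})$. By (7) and Claim 2 with $\rho=\mu$, the gain of $\pi'$ on $\mu$ is at most $T/\lambda_k+O(T\lambda^{-3})$.

*Case 2: $b_k\le b$.* Let $\rho=\nu^k$. By (5), $\Delta_\rho\ge\lambda^{-2}/2$. The argument for (7) gives $V_\rho(\pi')\le F+p_k'\Delta_\rho T$. Comparing this with Claim 2,
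$$p_k'\ge p-1/\lambda_k-O(\lambda^{-5}).$$
Arm $k$ is not truncated, so the loss bounded in (8) is at least $p_k'L_k+f(\Gamma-1)$. Therefore $f\le1/\lambda_k+O(\lambda^{-3})$. By (7) and Claim 1, the gain is again at most $T/\lambda_k+O(T\lambda^{-3})$.

Since $\lambda_k\ge\lambda-1$, part (ii) follows. ∎

## B Proof of Theorem 5.2

Let $b=1/r$, and let $m$ be a large multiple of $2r$. Consider the LTF instance given, for $n\ge1$, by
$$\mu_1(n)=b,\qquad\mu_2(n)=\min\{1,n/m\},\qquad\mu_i(n)=1/m\quad(i\ge3).$$
Let $Y$ be the number of pulls that $\pi$ gives to other arms before its $m$-th pull of arm 2. Set $Y=\infty$ if that pull never occurs. We use two rivals.

*The stopping rival* has horizon $T_0=bm$. If the initial rewards are $(b,1/m,\dots,1/m)$, it plays arm 1 to the end. Otherwise it follows $\pi$. On any concave instance with these initial rewards, arm 1 pays at least $b$ and every other arm pays at most $b$ within the horizon. So the rival dominates $\pi$ on $\mathfrak C_K$. On $\mu$, the policy $\pi$ pulls arm 2 at least $T_0-Y$ times by round $T_0$. The gain on each run is therefore at least
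$$\sum_{2\le n\le T_0-Y}(b-n/m). \tag{9}$$

*The deferring rival* is the policy of Lemma E.2 without detours. It also dominates $\pi$ on $\mathfrak C_K$. On $\mu$ at horizon $T$, its gain on each run is at least
$$(1-b)(Y-2K)\quad\text{whenever }Y\le T-m. \tag{10}$$

Let $g$ be any number such that these rivals gain at most $gT$ at all large horizons $T$. Every $g>G_{\mathfrak U_K}(\pi)$ qualifies. Put $M=\lceil(8rA)^{1/(1-q)}\rceil\ge16$. We bound the probability of three ranges of $Y$.

*Small $Y$.* If $Y\le bm/2$, then (9) is at least $b^2m/4$ for large $m$. Hence $\mathbb P(Y\le bm/2)\le4gr$.

*Intermediate $Y$.* By (10) at horizon $m+\lfloor u\rfloor$,
$$H(u):=\mathbb E[Y;\,Y\le u]\le2K+\frac{g(u+m)}{1-b}.$$
Integration by parts gives
$$\mathbb P\Bigl(\frac{bm}2<Y\le Mm\Bigr)\le\frac{H(Mm)}{Mm}+\int_{bm/2}^{Mm}\frac{H(u)}{u^2}\,du\le\frac g{1-b}\bigl(2+\ln(2rM)+2r\bigr)+\frac{4Kr}m .$$

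*Large $Y$.* Take $T=Mm$. If $Y>Mm$, then $\pi$ earns at most $m+bT$, while $\mathrm{OPT}_\mu\ge T-m$. Such a run has regret at least $T/4$. Since $\Upsilon_\mu(T,q)\le m^{1-q}$, efficiency gives
$$\mathbb P(Y>Mm)\le8AM^{q-1}\le1/r .$$

Add the three bounds and let $m\to\infty$. Using $2\le r$ and $\ln(2r)\le r$, we obtain
$$1-\frac1r\le\frac{g}{1-1/r}\,(\ln M+8r).\qquad∎$$

## C Proof of Proposition 5.4

Use the instance and rivals of Appendix B with $b=1/2$. Now $Y$ is a fixed number, and it is finite because $\pi$ has regret $o(T)$.

Suppose $Y\le0.34m$. By (9), the stopping rival gains at least $0.0672m-O(1)$, which exceeds $T_0/8=m/16$ for large $m$. Arm 1 is optimal at horizon $T_0$, so the regret of this rival is at most $K$.

Suppose $Y>0.34m$, and take $T=m+Y$. By (10), the deferring rival gains at least $Y/2-K\ge0.126\,T-K$, which exceeds $T/8$ for large $m$. Arm 2 is optimal at horizon $T$, and the rival pulls it in all but at most $2K$ rounds.

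In both cases the horizon tends to infinity with $m$. ∎

## D Proof of Theorem 5.5

Fix $g>G_{\mathfrak C_K}(\pi)$. Constants hidden by $O(\cdot)$ depend only on $K$. We may assume that $g$ is smaller than any given positive constant depending on $K$. All horizons below are large enough that a dominating policy gains at most $gT$. Idle rounds, deferral and detours are defined in Appendix E.

### D.1 Construction

Let
$$\delta=\frac1{3K},\qquad h_j=3(j-1)\delta,\qquad b_j=h_j+2\delta=h_{j+1}-\delta .$$
We will choose multiples $m_2,\dots,m_K$ of 3 in turn, with $m_2$ large and $m_{j+1}\ge2m_j$. Put $M_1=0$, $M_j=m_2+\dots+m_j\le2m_j$ and $n_j=4Km_j$.

Let $\varphi_1(n)=b_1$ for $n\ge1$. For $j\ge2$, let $\varphi_j$ interpolate the points $(M_1,h_1),\dots,(M_j,h_j)$ linearly, continue with slope $3\delta/m_j$ until it reaches $b_j$, and then stay constant. Define
$$\mu^{(j)}=(\varphi_1,\dots,\varphi_{j-1},\varphi_j,\dots,\varphi_j)\in\mathfrak C_K .$$
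Every arm of $\mu^{(j)}$ is constant from pull $3m_j$ on. It is therefore determined, among concave curves, by its first $3m_j+1$ rewards. Also, any run on $\mu^{(j)}$ has at most $n_j$ non-idle rounds.

In the run of $\pi$ on $\mu^{(j)}$, let $S_j$ be the first round with reward at least $h_j$, and let $D_j$ be the number of idle rounds before it. These idle rounds pull arms $i<j$, so they pay at most $h_j-\delta$. Deferral without detours thus gives
$$\delta\,\mathbb E[D_j;\,S_j\le T]\le gT .$$
Since $D_j\ge S_j-n_j$, the horizons $\lfloor2x\rfloor$ and $12Kn_j$ yield
$$\mathbb P(x\le S_j\le2x)\le4g/\delta\qquad(x\ge2n_j), \tag{11}$$
$$\mathbb P(D_j\ge m_j/12,\ S_j\le12Kn_j)=O(g). \tag{12}$$

We prove by induction that the $m_j$ and integers $R_j\ge2$ can be chosen so that
$$\mathbb P(12Kn_j\le S_j\le R_jn_j)\ge2\cdot4^{1-j}, \tag{13}$$
where $R_2=\lceil(8A/\delta)^{1/(1-q)}\rceil$ and $R_{j+1}=O(\ln R_j)$.

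This proves the theorem. For $j=K$, (11) bounds the left side of (13) by $O(g\ln R_K)$. The recursion bounds $\ln R_K$ by $\log^{(K-1)}A$ times a constant depending on $K$ and $q$.

### D.2 Base case

The instance $\mu^{(2)}$ is LTF, with $\Upsilon(T,q)\le n_2^{1-q}$. Take $T=R_2n_2$. A run with $S_2>T$ has regret at least $2\delta T-n_2\ge\delta T$. By efficiency,
$$\mathbb P(S_2>T)\le2AR_2^{q-1}/\delta\le1/4 .$$

Now take $T_0=m_2/3$. Use the stopping rival of Appendix B, with the initial rewards of $\mu^{(2)}$ as its condition. Given those rewards, arm 1 pays at least $2\delta$ and the other arms pay at most $\delta$ within the horizon.

Let $Z$ be the number of pulls that $\pi$ gives to arms $i\ge2$ of $\mu^{(2)}$ by round $T_0$. The rival gains at least $\delta(Z-K)$, so $\mathbb P(Z>T_0/2)=O(g)$ for large $m_2$. If $Z\le T_0/2$, then $D_2\ge T_0/2-2\ge m_2/12$, because $S_2>T_0$. By (12), $\mathbb P(S_2\le12Kn_2)=O(g)$. For small $g$, this proves (13) for $j=2$.

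### D.3 Inductive step

Assume (13) for some $j<K$, and put $p=2\cdot4^{1-j}$. Choose an integer $u\in[12Kn_j,R_jn_j]$ such that both events
$$\mathcal E=\{12Kn_j\le S_j\le u\}\qquad\text{and}\qquad\{u\le S_j\le R_jn_j\}$$
have probability at least $p/2$. Let
$$\kappa=\lceil192K/(\delta p)\rceil,\qquad\ell=\lceil\log_2R_j\rceil,\qquad R_{j+1}=\kappa\ell .$$

**Claim 5.** There is a multiple $m_{j+1}\ge3u$ of 3 such that, with $T=R_{j+1}n_{j+1}$,
$$\tfrac\delta2\,\mathbb E[S_j;\ 12Kn_j\le S_j\le T]\ge n_{j+1}.$$

*Proof.* By (11), $\mathbb P(u\le S_j\le\kappa u)=O(g)\le p/4$. Hence $\mathbb P(\kappa u<S_j\le R_jn_j)\ge p/4$.

If $\mathbb P(\kappa u<S_j\le\kappa\ell u)\ge p/8$, take $m_{j+1}=3u$. Then $T\ge\kappa\ell u$, and the left side is at least $\delta p\kappa u/16\ge12Ku=n_{j+1}$.

Otherwise, since $\ell$ dyadic intervals cover $[\kappa\ell u,R_jn_j]$, some $x\ge\kappa\ell u$ has $\mathbb P(x\le S_j\le2x)\ge p/(8\ell)$. Take $m_{j+1}=3\lfloor x/(\kappa\ell)\rfloor$. Then $T\ge2x$, and the left side is at least $\delta px/(16\ell)\ge12Kx/(\kappa\ell)\ge n_{j+1}$. ∎

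Let $\mathcal P$ be the set of concave instances that agree with $\mu^{(j)}$ on all arms $i<j$ and on the first $M_j$ pulls of all other arms. It contains $\mu^{(j+1)}$, and membership can be checked with at most $n_j$ pulls. The run of $\pi$ through round $S_j$ is the same on all of $\mathcal P$.

On an arbitrary instance, say that an *alarm* occurs in round $s$ of $\pi$ if three conditions hold: the history through round $s$ is consistent with $\mu^{(j)}$, the reward first reaches $h_j$ in that round, and $s\ge12Kn_j$. At least $s-n_j$ earlier rounds are then idle, each with reward at most $h_j-\delta$. Moreover,
$$\delta(s-n_j)-n_j\ge\delta s/2. \tag{14}$$
So after an alarm, the gain from deferral pays for $n_j$ detour pulls and leaves at least $\delta s/2$.

**Claim 6 (Reinvestment).** $\ \mathbb P(\mathcal E,\ S_{j+1}>R_{j+1}n_{j+1})=O(g)$.

*Proof.* Consider the deferral of $\pi$ at horizon $T=R_{j+1}n_{j+1}$, with two detours. At an alarm, it checks membership in $\mathcal P$. If the check succeeds, it pulls arm $K$ until that arm has $M_{j+1}$ pulls, which takes at most $n_{j+1}$ more.

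Outside $\mathcal P$, its gain is non-negative on every run, by Lemma E.2 and (14). On $\mathcal P$, an alarm occurs exactly when $12Kn_j\le S_j\le T$. Its expected gain is then at least
$$\tfrac\delta2\,\mathbb E[S_j;\ 12Kn_j\le S_j\le T]-n_{j+1}\ge0$$
by Claim 5. So it dominates $\pi$ on $\mathfrak C_K$.

On $\mu^{(j+1)}$, consider the event $\mathcal E\cap\{S_{j+1}>T\}$. The second detour reveals the reward $h_{j+1}$. There are at least $T-n_{j+1}\ge T/2$ idle rounds. Those after the alarm pay at most $h_{j+1}-\delta$, and those before it pay at most $h_{j+1}-4\delta$. Each therefore gains at least $\delta$ beyond what was counted above. Hence
$$\tfrac{\delta T}2\,\mathbb P(\mathcal E,\ S_{j+1}>T)\le gT .\qquad∎$$

**Claim 7.** $\ \mathbb P(\mathcal E,\ S_{j+1}\le12Kn_{j+1})=O(g)$.

*Proof.* Consider the deferral of $\pi$ at horizon $T_0=m_{j+1}/3\ge u$. At an alarm, it checks whether the first $3m_j+1$ rewards of every arm agree with $\mu^{(j+1)}$. If they do, it abandons the simulation and plays arm $j$ to the end. If they do not, it continues.

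A run without a successful check has non-negative gain, by Lemma E.2 and (14). Suppose the check succeeds after an alarm in round $s$. Then arms $1,\dots,j$ are $\varphi_1,\dots,\varphi_j$. By concavity, within the horizon every other arm pays at most
$$h_j+3\delta T_0/m_{j+1}=b_j-\delta .$$
The rival has made at most $n_j$ pulls so far, so it earns at least $b_jT_0-n_j$.

Let $Z$ count the pulls that $\pi$ gives to arms $i>j$ by round $T_0$. The first $s$ rewards of $\pi$ are at most $b_j-2\delta$, so $\pi$ earns at most $b_jT_0-\delta s-\delta Z$. As $\delta s\ge n_j$, the gain is at least $\delta Z$. In particular, the rival dominates $\pi$ on $\mathfrak C_K$.

On $\mu^{(j+1)}$, the check takes place and succeeds on $\mathcal E$. Hence $\delta\,\mathbb E[Z;\mathcal E]\le gT_0$, and $\mathbb P(\mathcal E,\ Z>T_0/2)\le2g/\delta$. If $Z\le T_0/2$, then $D_{j+1}\ge T_0/2-n_j\ge m_{j+1}/12$, because $S_{j+1}>T_0\ge4n_j$. Now apply (12) with $j+1$ in place of $j$. ∎

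By Claims 6 and 7, the probability in (13) for $j+1$ is at least $p/2-O(g)\ge p/4$. This completes the induction and the proof. ∎

## E Proof of Lemmas

**Lemma E.1.** In STALL, $v_i\le m_iQ_i^{K-1}$ for every $i$.

*Proof.* Let $i\ge2$. We show that $[m_i,v_i]$ is covered by the $K-1$ intervals
$$[u_l,v_l]\quad(2\le l\le i),\qquad[m_j/Q_i,\ m_j]\quad(i<j\le K).$$
Each has logarithmic length at most $\ln Q_i$, so this proves the lemma.

Take $x\in[m_i,v_i]$ outside the first family. Let $l\in\{2,\dots,i\}$ be the least index with $x<u_l$. Then $x\ge\max\{m_l,v_{l-1}\}$. By the minimality of $u_l$, some $m_j$ lies in $(x,xQ_l)$. Since $m_j>x\ge m_i$, we have $j>i$, and $x\in[m_j/Q_i,m_j]$. ∎

Call a round of $\pi$ *idle* if the selected arm returned equal rewards on its previous two pulls. On a concave instance, that arm returns the same reward forever.

The *deferral* of $\pi$ at horizon $T$ simulates $T$ rounds of $\pi$ as follows.

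- It answers an idle request with the known reward, without pulling.
- It answers a request for a pull that it has already made from its record.
- It carries out every other request.

It may also insert extra pulls, called *detours*, which it records. When the simulation ends, it plays an arm with the highest observed reward. It stops after $T$ real pulls.

**Lemma E.2.** Fix a concave instance and a seed, and let $X_1,\dots,X_T$ be the rewards of $\pi$. Let $d$ be the number of detour pulls and $h$ the highest observed reward, both computed as if the simulation were allowed to finish. Then the deferral earns at least
$$\sum_{t\le T}X_t+\sum_{t\le T\text{ idle}}(h-X_t)-d ,$$
and every term $h-X_t$ is non-negative.

*Proof.* Let the deferral run for $T+d$ real pulls. The non-idle rounds of $\pi$ correspond to distinct real pulls with the same rewards. At most $d$ other pulls are made before the simulation ends. So at least one real pull remains for each idle round, and by monotonicity each of these earns at least $h$. Removing the last $d$ pulls loses at most $d$. Finally, every $X_t$ equals some observed reward, so $X_t\le h$. ∎
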